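\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\fz}{f_{\mathbf z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Route to Error Bounds for Nonparametric Huber Regression with Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the convergence rates of Feng and Wu for regularized Huber regression in a reproducing kernel Hilbert space under a $(1+\epsilon)$-moment condition. The main observation is that the excess Huber risk of $f$ is comparable to the expected Huber loss of $f-f^\star$, however large $f$ may be. One application of Bernstein's inequality on a finite net, followed by convexity, then gives the error bound. The proof needs no preliminary bound on the estimator, no effective hypothesis space, no iteration, and no separate analysis for $\epsilon>1$. It also removes the logarithmic factors in the sample size. Finally, we determine exactly for which capacity exponents the original bound holds uniformly over all confidence levels when the tuning does not depend on the confidence level.
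\end{abstract}

\section{Introduction and Overview}

This paper concerns the estimation of a conditional mean by kernel-based Huber regression when the noise may have infinite variance. Feng and Wu \cite{FW25} obtained finite-sample bounds for this problem without assuming that the hypothesis space is uniformly bounded. Our aim is to reach their main result by a simpler argument. We first recall the learning scheme.

\subsection{The regularized Huber scheme}

Let $\mathcal X\subset\mathbb R^d$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with marginal $\rho_x$. The target is $f^\star(x)=\E[y\,|\,x]$. Given a reproducing kernel Hilbert space (RKHS) $\HK$ and parameters $\sigma,\lambda>0$, the estimator is
\begin{equation}\label{eq:scheme}
\fz=\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^n\ell_\sigma\big(y_i-f(x_i)\big)+\lambda\|f\|_K^2\Big\},
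\qquad
\ell_\sigma(u)=\begin{cases}u^2,&|u|\le\sigma,\\ 2\sigma|u|-\sigma^2,&|u|>\sigma.\end{cases}
\end{equation}
Its prediction error is $\|\fz-f^\star\|_{2,\rho}^2$, where $\|\cdot\|_{2,\rho}$ is the norm of $L^2_{\rho_x}$.

\subsection{Error bounds for Huber regression: what is known}

Three exponents govern the problem: a moment exponent $\epsilon>0$, a capacity exponent $q>0$, and an approximation exponent $0<\beta\le1$. They are defined in Assumptions \ref{as:moment}--\ref{as:approx} below. For the tuning
\begin{equation}\label{eq:tuning}
\alpha=\frac{2\epsilon}{\beta}\wedge(1+\epsilon)\wedge2,\qquad
\sigma=n^{\frac{2}{(1+q)(2+\alpha+\alpha\beta)}},\qquad
\lambda=\eta\sigma^{-\alpha},
\end{equation}
with a constant $\eta$ that does not depend on $n,\lambda,\sigma$, the main theorem of \cite[Section 5.2]{FW25} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:FW}
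\|\fz-f^\star\|_{2,\rho}^2\le C\big(\log(8/\delta)+\log\log\log n\big)^2\,
n^{-\frac{2\alpha\beta}{(1+q)(2+\alpha+\alpha\beta)}}\log n .
\end{equation}
Its proof extends the analysis of bounded classes in \cite{FW22}. It compares the excess risk with the prediction error on the set $\{\|f\|_\infty\le\sigma/2\}$ and places $\fz$ in this set by Markov's inequality. It then proves ratio-type deviation inequalities in three cases, and uses them repeatedly to shrink the ball known to contain $\fz$. We know of no other proof of \eqref{eq:FW}.

Convexity is a familiar way to localize an estimator: if the minimizer lies outside a set, one examines the point where a segment leading to it crosses the boundary. We borrow this device. It appears in van de Geer \cite{vdG02}, in the study of linear Huber regression by Sun, Zhou and Fan \cite{SZF20}, and in the work of Chinot, Lecu\'e and Lerasle \cite{CLL20}. The closest version is that of Chinot \cite{Chinot19}, which allows squared RKHS penalties and, under a local Bernstein condition, bounds the distance to the risk minimizer in the class. In the present problem $f^\star$ need neither belong to $\HK$ nor minimize the Huber risk. Measuring errors by a Huber-type distance also has precedents, for example in quantile regression \cite{MC22}.

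Among more recent studies, Kalogridis \cite{Kal26} treats regularized M-estimators in an RKHS for a fixed loss whose score has mean zero under the noise. Liu and Lian \cite{LL26}, as reported in \cite{LN26}, study kernel Huber regression under heavy tails and contaminated responses.

\subsection{What this paper adds}

First, we prove a comparison theorem that has no restriction on the size of $f$. It relates the excess risk to $\E\,\ell_\sigma(f-f^\star)$, and the same pointwise calculation gives the variance bound.

Second, we combine it with convexity to obtain an error bound valid for all $\sigma,\lambda,n,\delta$. Substituting \eqref{eq:tuning} gives \eqref{eq:FW} without the terms $\log n$ and $\log\log\log n$. The only external result used is Bernstein's inequality.

Finally, we settle the role of $\delta$ in \eqref{eq:FW}. If $\eta$ may depend on $\delta$, we prove the bound for all exponents and all $\delta$. If $\eta$ and $C$ must both be independent of $\delta$, we prove it for all $\delta$ when $q\ge\alpha/(2+\alpha+\alpha\beta)$, and we show that this uniform statement is false for smaller $q$. The failure concerns only extremely small $\delta$, outside the range reached by the proof in \cite{FW25}, and we give a corrected bound there.

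\medskip
\noindent\textbf{Road-map.} Section \ref{sec:comparison} contains the comparison theorem, and Section \ref{sec:error} completes the proof. Section \ref{sec:discussion} gives the counterexample for very small $\delta$, and Section \ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notation and conventions.} As in \cite{FW25}, we assume $\|f^\star\|_\infty\le M$ with $M>0$, and the kernel is measurable with $\kappa=\sup_x\sqrt{K(x,x)}<\infty$. Thus $\|f\|_\infty\le\kappa\|f\|_K$. The closed ball of radius $R$ about $0$ in $\HK$ is $\mathcal B_R$. The symbol $\preccurlyeq$ hides a factor that depends only on $M$, $\kappa$ and the quantities in Assumptions \ref{as:moment}--\ref{as:approx}. With $\preccurlyeq_\eta$, the factor may also depend on $\eta$. It never depends on $n$, $\sigma$ or $\delta$.

\section{Excess Huber Risk is Comparable to Huber Distance at Every Scale}\label{sec:comparison}

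We use the moment condition of \cite{FW25}.

\begin{assumption}\label{as:moment}
For some $\epsilon>0$, the function $a(x)=\E[|y|^{1+\epsilon}\,|\,x]$ satisfies $\|a\|_{2,\rho}<\infty$.
\end{assumption}

If this holds with $\epsilon>1$, then it holds with $\epsilon=1$, because $y^2\le1+|y|^{1+\epsilon}$. Both values give $\alpha=2$ in \eqref{eq:tuning}, and hence the same tuning and the same rate. \emph{We may therefore assume $\epsilon\le1$ in Sections \ref{sec:comparison} and \ref{sec:error}.} Let $A$ be the $L^2_{\rho_x}$-norm of $\E[|y-f^\star(x)|^{1+\epsilon}\,|\,x]$, so that $A\le2\|a\|_{2,\rho}+2M^{1+\epsilon}$. Define the excess loss and the \emph{Huber distance} to $f^\star$ by
\[
\Xi_f(x,y)=\ell_\sigma\big(y-f(x)\big)-\ell_\sigma\big(y-f^\star(x)\big),
\qquad
\cE(f)=\E\,\ell_\sigma\big(f(x)-f^\star(x)\big).
\]

\begin{theorem}\label{thm:comparison}
Under Assumption \ref{as:moment}, for every $\sigma>0$ and every bounded measurable $f$,
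\[
\big|\E\,\Xi_f-\cE(f)\big|\le 8A\sigma^{-\epsilon}\sqrt{\cE(f)},
\qquad
\E\,\Xi_f^2\le 8\sigma\|f-f^\star\|_\infty\Big(\cE(f)+A\sigma^{-\epsilon}\sqrt{\cE(f)}\Big).
\]
\end{theorem}

\begin{proof}
Write $\ell=\ell_\sigma$ and
\[
e=y-f^\star(x),\qquad h=f(x)-f^\star(x),\qquad H=\ell(h),\qquad W=\sigma^{-\epsilon}|e|^{1+\epsilon},
\]
so that $\Xi_f=\ell(e-h)-\ell(e)$. Put $\Delta=\Xi_f-H+\ell'(h)e$. We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
|\Delta|\le8W\sqrt H,\qquad \Xi_f^2\le8\sigma|h|\big(H+W\sqrt H\big).
\end{equation}
The theorem follows by taking expectations. Indeed, $\E[\ell'(h)e]=0$ since $\E[e\,|\,x]=0$, and conditioning on $x$ and applying the Cauchy--Schwarz inequality gives $\E[W\sqrt H]\le A\sigma^{-\epsilon}\sqrt{\cE(f)}$.

To prove \eqref{eq:pointwise}, note that $\ell'(u)=2\operatorname{sign}(u)(|u|\wedge\sigma)$, and that $|e|(|e|\wedge\sigma)\le\sigma W$ because $\epsilon\le1$.

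Suppose that $|h|\le\sigma/2$. Then $H=h^2$ and $\ell'(h)=2h$, so $\Delta$ is the increment of $\ell(u)-u^2$ from $u=e$ to $u=e-h$. The derivative of this function has modulus $2(|u|-\sigma)_+$. Hence
\[
|\Delta|\le2|h|\,(|e|-\sigma/2)_+\le2|h|\,|e|\,(2|e|/\sigma)^\epsilon\le4W\sqrt H .
\]
The mean value theorem also gives $|\Xi_f|\le2|h|\big((|e|\wedge\sigma)+|h|\big)$, and therefore
\[
\Xi_f^2\le8h^2\big(\sigma W+\sigma|h|\big)=8\sigma|h|\big(W\sqrt H+H\big).
\]

Suppose that $|h|>\sigma/2$. Then $H\ge\sigma|h|/2\ge\sigma^2/4$, so $\Xi_f^2\le4\sigma^2h^2\le8\sigma|h|H$. Since $\ell$ is even, $\Delta=T(h)-T(0)$, where $T(u)=\ell(u-e)-\ell(u)+\ell'(u)e$. As $\ell$ is convex, and $\ell'$ is $2$-Lipschitz and bounded by $2\sigma$, every $u$ satisfies
\[
0\le T(u)\le e^2\wedge4\sigma|e|\le4\sigma W\le8W\sqrt H .
\]
This proves \eqref{eq:pointwise}.
\end{proof}

\section{Error Analysis by Convexity and the Resulting Rates}\label{sec:error}

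\subsection{Error analysis on a single sublevel set}

Let $\mathcal N(\mathcal B_R,r)$ be the least number of open sup-norm balls of radius $r$, centered in $\mathcal B_R$, that cover $\mathcal B_R$. The capacity condition of \cite{FW25} reads as follows.

\begin{assumption}\label{as:capacity}
For some $q,c_K>0$, we have $\log\mathcal N(\mathcal B_R,r)\le c_K(R/r)^q$ whenever $R\ge1$ and $r>0$.
\end{assumption}

We use Bernstein's inequality in the following form \cite[Chapter 2]{BLM13}. If $U_1,\dots,U_n$ are i.i.d.\ with mean zero, $|U_i|\le m$ and $\E U_i^2\le V$, then for $u>0$,
\begin{equation}\label{eq:bernstein}
\Pr\Big\{\Big|\frac1n\sum_{i=1}^nU_i\Big|>u\Big\}\le2\exp\Big\{-\frac{nu^2}{2V+2mu/3}\Big\}.
\end{equation}
We also set
\[
\cD(\lambda)=\min_{f\in\HK}\big\{\|f-f^\star\|_{2,\rho}^2+\lambda\|f\|_K^2\big\},
\qquad L=\log(8/\delta)\wedge n,\qquad B=\kappa+M,
\]
and denote the minimizer by $f_\lambda$. Note that $L\ge1$ for $0<\delta<1$.

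\begin{proposition}\label{prop:oracle}
Under Assumptions \ref{as:moment} and \ref{as:capacity}, there is a constant $C_0=C_0(A,B,q,c_K)$ with the following property. For $\sigma,\lambda>0$, $n\ge1$ and $0<\delta<1$, let
\[
\gamma=n^{-\frac1{1+q}}+\frac Ln,\qquad
t=C_0\Big(\lambda+\cD(\lambda)+\sigma^{-2\epsilon}+\frac{\sigma^2\gamma^2}{\lambda}\Big),\qquad
R=\sqrt{t/\lambda}.
\]
Then $\|\fz-f^\star\|_{2,\rho}^2\le t\,(1+BR/\sigma)$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Take $\sqrt{C_0}=2+64A+5000B(1+128^qc_K)$. On $\HK$ define
\[
J(f)=\cE(f)+\lambda\|f\|_K^2,\qquad
F(f)=\frac1n\sum_{i=1}^n\Xi_f(x_i,y_i)+\lambda\|f\|_K^2,
\]
and let $S=\{f\in\HK:J(f)\le t\}$. The set $S$ is not random. We show that $F$ is uniformly close to $J$ on $S$, and then that this forces $\fz\in S$.

Since $S\subset\mathcal B_R$ and $R\ge1$, we have $\|f-f^\star\|_\infty\le BR$ on $S$. Put $v=t/(\sigma R)=\sqrt{\lambda t}/\sigma$. The definition of $t$ gives $v\ge\sqrt{C_0}\,\gamma$ and $A\sigma^{-\epsilon}\le\sqrt t/64$. By Theorem \ref{thm:comparison} and the $2\sigma$-Lipschitz property of $\ell_\sigma$, every $f\in S$ satisfies
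\begin{equation}\label{eq:moments}
|\E\,\Xi_f-\cE(f)|\le\frac t8,\qquad
\E\,\Xi_f^2\le\frac{9Bt^2}{v},\qquad
|\Xi_f|\le\frac{2Bt}{v}.
\end{equation}
Let $Z(f)=\frac1n\sum_i\Xi_f(x_i,y_i)-\E\,\Xi_f$. We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
|Z(f)|\le t/8\quad\text{for all }f\in S.
\end{equation}
If $L=n$, then $v\ge32B$, and \eqref{eq:uniform} holds for every sample by the last bound in \eqref{eq:moments}. So let $L=\log(8/\delta)$. Cover $\mathcal B_R$ by at most $\exp\{c_K(128/v)^q\}$ sup-norm balls of radius $t/(128\sigma)$, and choose a point of $S$ in each ball that meets $S$. The map $Z$ is $4\sigma$-Lipschitz for the sup-norm, so \eqref{eq:uniform} holds once $|Z|\le t/16$ at all chosen points. Apply \eqref{eq:bernstein} with $u=t/16$, $V=9Bt^2/v$ and $m=4Bt/v$. By the union bound, the probability of failure is at most
\[
2\exp\Big\{c_K\Big(\frac{128}{v}\Big)^q-\frac{nv}{5000B}\Big\}
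\le2\exp\Big\{128^qc_K\,n^{\frac q{1+q}}-\frac{\sqrt{C_0}}{5000B}\big(n^{\frac q{1+q}}+L\big)\Big\}
\le2\exp\{-L\}\le\delta .
\]
This proves the claim.

Fix a sample for which \eqref{eq:uniform} holds. By \eqref{eq:moments}, $|F-J|\le t/4$ on $S$. Since $\ell_\sigma(u)\le u^2$, we have $J(f_\lambda)\le\cD(\lambda)\le t/4$. Suppose that $J(\fz)>t$. By continuity, some $g$ on the segment from $f_\lambda$ to $\fz$ has $J(g)=t$. The function $F$ is convex and is minimized by $\fz$, so $F(g)\le F(f_\lambda)$. Both $g$ and $f_\lambda$ lie in $S$, whence
\[
\frac{3t}4=J(g)-\frac t4\le F(g)\le F(f_\lambda)\le J(f_\lambda)+\frac t4\le\frac t2,
\]
a contradiction. Thus $\fz\in S$, so $\cE(\fz)\le t$ and $\|\fz-f^\star\|_\infty\le BR$. It remains to integrate the inequality $u^2\le\ell_\sigma(u)(1+|u|/\sigma)$ at $u=\fz(x)-f^\star(x)$.
\end{proof}

\subsection{Convergence rates}

The last hypothesis of \cite{FW25} concerns the approximation error.

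\begin{assumption}\label{as:approx}
For some $0<\beta\le1$ and $c_\beta>0$, we have $\cD(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.
\end{assumption}

Only small $\lambda$ matter here, since $\cD(\lambda)\le M^2$. To state the main result, define
\[
q_0=\frac{\alpha}{2+\alpha+\alpha\beta},\qquad \omega=\frac{1+3q-2q_0}{1+q}.
\]
We always have $q_0<1/2$ and $\omega>0$, and $\omega\ge1$ exactly when $q\ge q_0$.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:moment}--\ref{as:approx} hold, with any $\epsilon>0$. Let $n\ge1$ and $0<\delta<1$, and choose $\alpha,\sigma,\lambda$ by \eqref{eq:tuning}.
\begin{enumerate}
\item[(i)] For every $\eta>0$, with probability at least $1-\delta$,
\[
\|\fz-f^\star\|_{2,\rho}^2\preccurlyeq_\eta L^2\big(1+Ln^{-\omega}\big)\,
n^{-\frac{2\alpha\beta}{(1+q)(2+\alpha+\alpha\beta)}}.
\]
In particular, if $q\ge q_0$ or $\log(8/\delta)\le n^\omega$, then with the same probability
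\[
\|\fz-f^\star\|_{2,\rho}^2\preccurlyeq_\eta\log^2(8/\delta)\;
n^{-\frac{2\alpha\beta}{(1+q)(2+\alpha+\alpha\beta)}}.
\]
\item[(ii)] For $\eta=\log(8/\delta)$, with no condition on $q$, $n$ or $\delta$, with probability at least $1-\delta$,
\[
\|\fz-f^\star\|_{2,\rho}^2\preccurlyeq\log(8/\delta)\;
n^{-\frac{2\alpha\beta}{(1+q)(2+\alpha+\alpha\beta)}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
As explained after Assumption \ref{as:moment}, we may take $\epsilon\le1$. The last factor in each bound equals $\sigma^{-\alpha\beta}$. Put
\[
s=1+Ln^{-\frac q{1+q}}\in[1,2L],\qquad
\theta=\sigma^{\frac{\alpha-\alpha\beta-2}{2}}=n^{\frac{2q_0-1}{1+q}}\le1 .
\]
In Proposition \ref{prop:oracle} we have $\gamma^2=s^2\sigma^{-(2+\alpha+\alpha\beta)}$, so $\sigma^2\gamma^2/\lambda=(s^2/\eta)\sigma^{-\alpha\beta}$. Since $\sigma\ge1$, $\beta\le1$ and $\alpha\beta\le2\epsilon$, we also have $\lambda+\cD(\lambda)+\sigma^{-2\epsilon}\preccurlyeq(1+\eta)\sigma^{-\alpha\beta}$. As $\eta+s^2/\eta\ge1$, it follows that
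\[
t\preccurlyeq\Big(\eta+\frac{s^2}{\eta}\Big)\sigma^{-\alpha\beta},
\qquad
\frac R\sigma=\sqrt{\frac{t}{\lambda\sigma^2}}\preccurlyeq\Big(1+\frac s\eta\Big)\theta .
\]
Hence, with probability at least $1-\delta$,
\[
\|\fz-f^\star\|_{2,\rho}^2\preccurlyeq\Big(\eta+\frac{s^2}\eta\Big)\Big(1+\frac{s\theta}\eta\Big)\sigma^{-\alpha\beta}.
\]
If $\eta=\log(8/\delta)$, then $s\le2\eta$, which gives (ii). For any $\eta$, the right-hand side is $\preccurlyeq_\eta(s^2+s^3\theta)\sigma^{-\alpha\beta}$, where
\[
s^2\le4L^2,\qquad s^3\theta\le4\big(1+L^3n^{-\frac{3q}{1+q}}\big)\theta\le4+4L^3n^{-\omega}.
\]
This gives the first bound in (i). Either of the two additional conditions implies $L\le n^\omega$, which gives the second.
\end{proof}

\subsection{The two proofs side by side}

\paragraph{(A) No effective hypothesis space.}
The excess Huber risk grows linearly in $f$ while the prediction error grows quadratically, so the two can be compared only on a bounded region. This is why \cite{FW25} first proves $\|\fz\|_\infty\le\sigma/2$. The Huber distance has the same growth as the excess risk. We pass from it to the prediction error only in the last line of Proposition \ref{prop:oracle}, when the size of $\fz$ is already known.

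\paragraph{(B) One deviation estimate.}
The analysis in \cite{FW25} uses two variance bounds, and ratio-type inequalities for $\epsilon\le1$ and for two subclasses when $\epsilon>1$. Here the case $\epsilon>1$ reduces to $\epsilon=1$. Moreover, the variances on $S$ have a common bound of the right size, so no ratios are needed.

\paragraph{(C) No iteration.}
The set $S$ has the final radius from the start, and convexity puts $\fz$ inside it. The terms $\log n$ and $\log\log\log n$ in \eqref{eq:FW} come from stopping the iteration and from a union bound over its rounds, so they disappear with it.

\section{Discussion: How Small May $\delta$ Be?}\label{sec:discussion}

Theorem \ref{thm:rate} implies \eqref{eq:FW} except when $\eta$ is fixed, $q<q_0$ and $\delta<8\exp\{-n^\omega\}$. The argument of \cite{FW25} does not reach this range for large $n$ either. Its initial use of Markov's inequality requires $1/\delta\preccurlyeq\lambda\sigma^{1+(\epsilon\wedge1)}$; see \cite[Section 5.3(A)]{FW25}. For fixed $\eta$ this forces $L\preccurlyeq_\eta1+\log n$, and then the factor $1+Ln^{-\omega}$ is bounded. The next result, which is not used in the proof above, shows that a correction for very small $\delta$ is unavoidable.

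\begin{proposition}\label{prop:counter}
Let $\epsilon>0$, $0<\beta\le1$ and $0<q<q_0$. There are a kernel and a distribution satisfying Assumptions \ref{as:moment}--\ref{as:approx} for which no constants $\eta,C>0$ make \eqref{eq:FW} hold with probability at least $1-\delta$ for all large $n$ and all $0<\delta<1$.
\end{proposition}

\begin{proof}
Take $K\equiv1$, so that $\HK$ consists of the constants $c$, with $\|c\|_K=|c|$. Let $y$ be symmetric and independent of $x$, with $\Pr\{y>u\}=\frac12(1+u)^{-2-\epsilon}$ for $u\ge0$. Assumption \ref{as:moment} holds, and so does Assumption \ref{as:approx}, because $f^\star=0$. Assumption \ref{as:capacity} holds because $q<1$ gives
\[
\log\mathcal N(\mathcal B_R,r)\le\log(1+R/r)\le q^{-1}(R/r)^q .
\]

Fix $\eta>0$, and consider the event that every $y_i$ exceeds $\sigma+\sigma/\lambda$. On this event the derivative of the objective in \eqref{eq:scheme} at $c=\sigma/\lambda$ is $-2\sigma+2\lambda c=0$. Hence $\fz=\sigma/\lambda$ and
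\[
\|\fz-f^\star\|_{2,\rho}^2=\eta^{-2}\sigma^{2+2\alpha}=\eta^{-2}\,n^{3-\omega}\sigma^{-\alpha\beta}.
\]
The event has probability $p_n=2^{-n}(1+\sigma+\sigma/\lambda)^{-(2+\epsilon)n}$. For $\delta=p_n/2$ we have $\log(8/\delta)=O(n\log n)$, so the right-hand side of \eqref{eq:FW} is $O(n^2\sigma^{-\alpha\beta}\log^3n)$. Since $\omega<1$, for all large $n$ the bound \eqref{eq:FW} fails with probability at least $2\delta$.
\end{proof}

In this example $L=n$ for large $n$, and the error has exactly the order of the first bound in Theorem \ref{thm:rate}(i).

\section{Conclusion}\label{sec:conclusion}

The rates of Feng and Wu follow from a pointwise estimate for the Huber loss, Bernstein's inequality on one finite net, and convexity. Working with the Huber distance removes the need to control the size of the estimator in advance, and yields a bound for every sample size and confidence level. The argument relies on convexity, so it does not apply as it stands to redescending losses. We make no claim that the rate is minimax optimal.

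\begin{thebibliography}{99}

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{Chinot19}
G.~Chinot.
Robust learning and complexity dependent bounds for regularized problems.
arXiv:1902.02238, 2019.

\bibitem{CLL20}
G.~Chinot, G.~Lecu\'e, and M.~Lerasle.
Robust statistical learning with Lipschitz and convex loss functions.
\emph{Probability Theory and Related Fields}, 176:897--940, 2020. arXiv:1810.01090.

\bibitem{FW22}
Y.~Feng and Q.~Wu.
A statistical learning assessment of Huber regression.
\emph{Journal of Approximation Theory}, 273:105660, 2022. arXiv:2009.12755.

\bibitem{FW25}
Y.~Feng and Q.~Wu.
Understanding robust machine learning for nonparametric regression with heavy-tailed noise.
arXiv preprint, October 2025.

\bibitem{Kal26}
I.~Kalogridis.
Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence.
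arXiv:2606.22993, 2026.

\bibitem{LN26}
Y.~Li and M.~Neykov.
Minimaxity in robust nonparametric regression: From heavy-tailed to sub-Gaussian assumptions.
arXiv:2611.17744, 2026.

\bibitem{LL26}
Liu and Lian.
Kernel-based adaptive Huber mean regression with heavy tails and contamination.
2026. Cited as described in \cite{LN26}.

\bibitem{MC22}
O.~H.~Madrid Padilla and S.~Chatterjee.
Risk bounds for quantile trend filtering.
\emph{Biometrika}, 109:751--768, 2022.

\bibitem{SZF20}
Q.~Sun, W.-X.~Zhou, and J.~Fan.
Adaptive Huber regression.
\emph{Journal of the American Statistical Association}, 115:254--265, 2020. arXiv:1706.06991.

\bibitem{vdG02}
S.~van de Geer.
M-estimation using penalties or sieves.
\emph{Journal of Statistical Planning and Inference}, 108:55--69, 2002.

\end{thebibliography}

\end{document}
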